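# Rank Lifting Obeys Hall's Condition: The Interpolation Threshold of a Random Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a random hidden layer must be for its feature matrix on $m$ samples to have full row rank. The weights are Gaussian, and the activation is sign, ReLU, or any other positively homogeneous nonpolynomial function of integer degree. The samples come from an arbitrary bounded density $\mu$ on a manifold of dimension $k\ge3$, or $k\ge2$ if the activation is continuous. Full rank has a sharp threshold at width $\alpha_\mu m$, where

$$\alpha_\mu=\sup_{A\text{ closed}}\ \frac{\mu(A)}{\mathbb P(\text{a random hyperplane meets }A)}.$$

This is Hall's marriage condition between data points and the hyperplanes through them. Below the threshold, the rank is given to first order by the corresponding deficiency formula. The conditions on $k$ cannot be weakened, and the best previous guarantee was of order $m^{1+2/k}$ [BRS26]. The main tool is a Littlewood–Offord theorem for random half-spaces that holds in fixed dimension, for all coefficient vectors at once. We also settle the order of the smallest singular value at the threshold in high dimension. For Gaussian data of dimension $m^{\Omega(1)}$ and exactly $m$ neurons, it is $m^{-1/2}$.

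## 1 Introduction

Random feature methods [RR07] and extreme learning machines [HZS06] sample a hidden layer once and train only a linear readout. For unit vectors $u_1,\dots,u_m\in\mathbb R^d$ and independent standard Gaussian weights $g_1,\dots,g_n$, the model is described by the matrix

$$Z\in\mathbb R^{m\times n},\qquad Z_{ij}=\sigma(\langle u_i,g_j\rangle).$$

The readout can fit all labelings exactly when $\operatorname{rank}Z=m$. Drago et al. [DBC+26] call this event *rank lifting*. The width at which it occurs is the interpolation threshold of the model.

Counting parameters suggests that the threshold is $n=m$. For sign and ReLU this can be false. A neuron whose hyperplane misses a cluster of data acts on that cluster as a polynomial, and so does almost nothing to tell its points apart. The strongest general guarantee is due to Becchetti, Russo and Skorupinski [BRS26]. They prove that $O(m/\theta)$ neurons suffice when the lines spanned by the data make pairwise angles at least $\theta$. A sample from a $k$-dimensional distribution has $\theta\asymp m^{-2/k}$, so this bound is of order $m^{1+2/k}$. It leaves open even whether linear width is enough.

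### 1.1 Our Contributions and Techniques

**Question 1.1 (Exact Rank Lifting).** For data drawn from a distribution $\mu$, what is the rank of $Z$, and at what width does it become full?

For a closed subset $A$ of the sphere, let $\operatorname{hit}(A)=\mathbb P(g^\perp\cap A\ne\emptyset)$ with $g\sim\mathcal N(0,I_d)$. Define

$$r_\mu(\alpha)=\inf_{A}\bigl\{1-\mu(A)+\alpha\operatorname{hit}(A)\bigr\},\qquad \alpha_\mu=\sup_{\mu(A)>0}\frac{\mu(A)}{\operatorname{hit}(A)},$$

where $A$ ranges over closed sets and may be empty in the infimum. Thus $r_\mu(\alpha)=1$ exactly when $\alpha\ge\alpha_\mu$.

**Theorem 1.2 (Thms. 3.1 and 3.2 informal).** *Let $\mu$ have a bounded density on a manifold of dimension $k\ge2$, and let $n/m\to\alpha$. Then*

$$\frac{\operatorname{rank}Z}{m}\to r_\mu(\alpha)\quad\text{in probability}.$$

*If $k\ge3$ or $\sigma$ is continuous, then $\mathbb P(\operatorname{rank}Z=m)$ tends to $1$ for $\alpha>\alpha_\mu$ and to $0$ for $\alpha<\alpha_\mu$.*

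A region that holds more data points than there are hyperplanes crossing it obstructs full rank. The theorem says that, to first order in the width, there is no other obstruction. In particular the threshold does not depend on the activation. In the excluded dimensions, no linear width gives full rank with high probability (Proposition A.2).

The threshold can be explicit (Proposition A.1). Consider ReLU neurons in the plane with standard Gaussian weights and biases. Uniform data in the unit disc have threshold $\sqrt2\,m$. Standard Gaussian data have threshold about $1.04\,m$, although every line meets their support.

The same proof gives a dimension-free guarantee with no manifold structure (Theorem 3.3). Width $(1+\varepsilon)\Lambda m$ suffices, where $\Lambda=\sup_u\mathbb E_{v\sim\mu}[1/\sin\angle(u,v)]$. A harmonic mean of angles thus replaces the smallest angle.

**Question 1.3 (Stable Rank Lifting).** How large is the smallest singular value $s_{\min}(Z)$ when there are few or no neurons to spare?

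**Theorem 1.4 (Thm. 4.1 informal).** *For Gaussian data with $d\ge m^{\Omega(1)}$ and $n=m$, the value $s_{\min}(Z)$ is of order $m^{-1/2}$ in probability. For every dataset with pairwise inner products $m^{-\Omega(1)}$, width $n\ge(1+\varepsilon)m$ gives $\lambda_{\min}(ZZ^\top)\ge c_\varepsilon n$ with high probability.*

The first order is that of a square matrix with independent entries [RV08a, RV08b], although $Z$ is built from only $2md$ random numbers. The second conclusion is stable rank lifting in the sense of [BRS26], up to the value of the constant. Their bound requires width $m\operatorname{polylog}m$ on such data.

**Exact versus stable rank lifting.** In fixed dimension we also prove that $s_{\min}(Z)\ge m^{-O(\log\log m)}$ at every ratio above $\alpha_\mu$. We do not prove a polynomial bound there, and we do not decide full rank when $n/m\to\alpha_\mu$.

**Proof overview: exact rank lifting.** For sign features, a linear relation among the rows says that a weighted count of the points in a half-space takes a prescribed value. In [BRS26], a Gaussian weight is moved across a single data hyperplane to show that a new neuron breaks the relation with some positive probability. A sharp threshold needs more. *Almost every* neuron whose hyperplane cuts the support of the relation must break it.

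We move the weight across a large constant number of hyperplanes and study the characteristic function of the resulting change. For fixed coefficients it is small on average over the sample. The difficulty is that the coefficients depend on the sample. They enter only through their phases, however, and the phases admit a net of size $e^{O(m)}$. After conditioning on a regular partition of the sphere, deviations have probability $e^{-Cm}$ with $C$ as large as we please. A union bound then covers all coefficients.

Helly's theorem shows that a relation on $\ell$ rows is determined by $\ell$ columns. Hence a relation can survive only if its support violates Hall's condition or is small. Small supports are excluded by isolated crossings.

**Proof overview: stable rank lifting.** In high dimension, we integrate by parts against one high-degree Hermite component of the activation. This gives a linear small-ball bound, even when the low-degree components are large. We then follow the geometric scheme of Rudelson and Vershynin [RV08a, RV08b].

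### 1.2 Related Work

**Interpolation and rank lifting.** Worst-case width and eigenvalue bounds under separation appear in [OS20, KMM24, DBC+26, Son26, BRS26]. All of them deteriorate with the closest pair of samples. Karhadkar et al. [KMTM24] study ranks of ReLU activation patterns, using coupon collecting for univariate data and independent random bits for $d\ge m$. Xie [Xie26] finds the threshold for injectivity of a ReLU layer, which is a different property. We take the Gaussian coupling and its two-hyperplane estimate from [BRS26].

**Spectra of random features.** Precise asymptotics for random feature regression are known when $d\to\infty$ [MM22, HLM24]. The local law of Fan, Ma, Paquette and Wang [FMPW26] reaches the optimal scale on spectral domains bounded away from zero. These results do not determine $s_{\min}$ at $n=m$.

**Singularity and rank.** The use of the Littlewood–Offord inequality [Erd45] for singularity goes back to Komlós [Kom67], and our use of characteristic functions follows the tradition of Halász [Hal77]. Those inequalities require independent coordinates, whereas our columns have only $d$ degrees of freedom. Matchings and expansion are known to govern the rank of *sparse* random matrices [CV10, BLS11]. Our matrices are dense. The step-by-step spreading of approximate kernel vectors in Section 3 is a standard device; see [Coo18].

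## 2 Setup and Assumptions

Throughout, $m$ is large, and "w.h.p." means with probability tending to one as $m\to\infty$. The unit sphere of $\mathbb R^d$ is $\mathbb S$. We write $Z_T$ for the rows of $Z$ indexed by $T$, and $s_{\min}(Z)=\min_{\|a\|=1}\|Z^\top a\|$. For $a,b\in\mathbb R^m$, put

$$F_a(g)=\sum_ia_i\,\sigma(\langle u_i,g\rangle),\qquad H_b(g)=\sum_ib_i\,\mathbf 1\{\langle u_i,g\rangle>0\}.$$

The coordinates of $Z^\top a$ are the numbers $F_a(g_j)$.

**Activation functions.** We use the class of [BRS26].

**Assumption 2.1 (Homogeneous nonpolynomial activations).** For an integer $q\ge0$, we have $\sigma(t)=c_+t^q$ for $t>0$ and $\sigma(t)=c_-|t|^q$ for $t<0$, with $c_-\ne(-1)^qc_+$.

This is assumed everywhere, and constants may depend on $\sigma$. After multiplication by a nonzero constant, $\sigma(t)=t^q(\mathbf 1\{t>0\}+c_\sigma)$ for $t\neq0$. Normalizing the data does not change the rank. A bias is modeled by appending a coordinate $1$ before normalizing.

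**Data.** Let $\rho(u,v)=\sqrt{1-\langle u,v\rangle^2}$. In Section 3 the $u_i$ are independent with law $\mu$, and independent of the weights.

**Assumption 2.2 (Dimension at least $s$).** There are $s>1$ and $M$ such that $\mu\{v:\rho(u,v)\le r\}\le Mr^s$ for all $u\in\mathbb S$ and $r>0$.

It follows that

$$\int_{\rho(u,v)\le r}\frac{d\mu(v)}{\rho(u,v)}\le\frac{Ms}{s-1}\,r^{s-1},\qquad \Lambda:=\sup_u\int\frac{d\mu(v)}{\rho(u,v)}\le\frac{Ms}{s-1}.\tag{1}$$

**Assumption 2.3 (Manifold data).** The measure $\mu$ is fixed, and has a bounded, compactly supported density on a $k$-dimensional $C^2$ submanifold $\mathcal M\subseteq\mathbb S$. The case $\mathcal M=\mathbb S$ is allowed.

For $k\ge2$ this implies Assumption 2.2 with $s=k$.

**Crossings.** Take independent standard Gaussian vectors $g,h$ and $0<\tau\le1$. Then $g^\pm=(g\pm\tau h)/\sqrt{1+\tau^2}$ are standard Gaussian. Set

$$\Delta_u=\mathbf 1\{\langle u,g^+\rangle>0\}-\mathbf 1\{\langle u,g^-\rangle>0\}.$$

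We say that $u$ is *crossed* if $\Delta_u\ne0$. Up to a null set this is the event $W_u=\{|\langle u,g\rangle|<\tau|\langle u,h\rangle|\}$, and

$$\frac\tau2\le\mathbb P(W_u)=\frac2\pi\arctan\tau\le\tau,\qquad \mathbb P(W_u\cap W_v)\le\frac{\tau^2}{\rho(u,v)}.\tag{2}$$

For the last bound, condition on $h$ and note that $(\langle u,g\rangle,\langle v,g\rangle)$ has density at most $1/(2\pi\rho(u,v))$.

The vectors $g^\pm$ have nonnegative correlation, so they can be realized as conditionally independent and identically distributed given a common Gaussian component. By Jensen's inequality, every bounded complex function $\phi$ satisfies

$$|\mathbb E\phi(g)|^2\le\mathbb E\bigl[\phi(g^+)\overline{\phi(g^-)}\bigr].\tag{3}$$

**Crossing densities.** For a bounded measurable $f$ on $\mathbb S$, let

$$D_f^r(g)=\frac1{2r}\int f(u)\,\mathbf 1\{|\langle u,g\rangle|<r\}\,d\mu(u).$$

Its limit measures how much of $f\,d\mu$ is cut by $g^\perp$. The next lemma is the usual energy computation for projections [Kau68], and is proved in Appendix A.

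**Lemma 2.4.** *Under Assumption 2.2, $D_f^r$ converges in $L^2$ as $r\to0$ to a limit $D_f$, linear in $f$. For $|f|\le1$ the rate depends only on $M$ and $s$. Moreover,*

$$\mathbb ED_f=\frac1{\sqrt{2\pi}}\int f\,d\mu,\qquad \mathbb ED_f^2=\frac1{2\pi}\iint\frac{f(u)f(v)}{\rho(u,v)}\,d\mu(u)\,d\mu(v).$$

For $0\le f\le1$ we have $\mathbb ED_f^2\le\frac{\Lambda}{2\pi}\int f\,d\mu$. Cauchy–Schwarz gives $(\mathbb ED_f-\delta)_+^2\le\mathbb ED_f^2\cdot\mathbb P(D_f\ge\delta)$, and therefore

$$\Lambda\,\mathbb P(D_f\ge\delta)\ge\int f\,d\mu-6\delta.\tag{4}$$

If $A$ is closed, $D_{\mathbf 1_A}$ vanishes almost surely on $\{g^\perp\cap A=\emptyset\}$. Hence $1\le\alpha_\mu\le\Lambda$.

## 3 Exact Rank Lifting

This section proves the following three results.

**Theorem 3.1 (Limiting rank).** *Under Assumption 2.3 with $k\ge2$, if $n/m\to\alpha\in(0,\infty)$, then $\operatorname{rank}Z/m\to r_\mu(\alpha)$ in probability.*

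**Theorem 3.2 (Sharp threshold).** *Let Assumption 2.3 hold with $k\ge3$, or with $k\ge2$ and $q\ge1$. Fix $\varepsilon\in(0,1)$. There are $c,C>0$, depending on $\mu,\sigma,\varepsilon$, such that:*

1. *if $n\le(1-\varepsilon)\alpha_\mu m$, then w.h.p. $\operatorname{rank}Z\le(1-c)m$;*
2. *if $n\ge(1+\varepsilon)\alpha_\mu m$, then w.h.p. $\operatorname{rank}Z=m$ and $s_{\min}(Z)\ge m^{-C\log\log m}$.*

**Theorem 3.3 (Dimension-free bound).** *Fix $M$, $\varepsilon\in(0,1)$ and $s>2$; if $q\ge1$, any $s>3/2$ is allowed. Let $d$ and $\mu$ vary with $m$, subject to Assumption 2.2. If $n\ge(1+\varepsilon)\Lambda m$, then w.h.p. $s_{\min}(Z)\ge m^{-C\log\log m}$, with $C=C(M,s,\sigma,\varepsilon)$.*

We first prove the anti-concentration lemma. We then use it to control relations with large support, treat small supports separately, and pass from crossing densities to closed sets. Until Lemma 3.9, all estimates depend on $\mu$ and $d$ only through $M$ and $s$.

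**Lemma 3.4 (Littlewood–Offord for half-spaces).** *Let Assumption 2.2 hold and fix $\delta,\eta\in(0,1)$. W.h.p. over the sample, there are functions $f_S:\mathbb S\to[0,1]$ for $S\subseteq[m]$, only $m^{O(1)}$ of them distinct, such that $\int f_S\,d\mu\ge|S|/m-\eta$ and*

$$\mathbb P_g\bigl(|H_b(g)-y|\le1,\ D_{f_S}(g)\ge\delta\bigr)\le\eta$$

*for all $S$, all $y\in\mathbb R$, and all $b\in\mathbb R^m$ with $|b_i|\ge1$ on $S$.*

*Proof.* Let $\beta=\eta^2/100$, choose $L\ge1$ with $\exp(-L\beta^3\delta/8)\le\beta$, and take $\tau=L/m$. A constant $\epsilon\le\eta$, depending only on $L$ and $\beta$, is fixed in Step 2.

*Step 1: a regular partition.* Let $\chi(u,v)=\tau^{-2}\,\mathbb P(\Delta_u=\Delta_v=1)$. By symmetry, the value $-1$ gives the same kernel. By (2), $\chi\le1/\rho$.

The weak regularity lemma ([FK99], [Lov12, Section 9.2]) approximates a bounded kernel in cut norm, to any prescribed accuracy, by a step function with boundedly many steps. By (1), we can truncate $\chi$ at a constant height with arbitrarily small $L^1$ error. So there is a partition $\Omega_1,\dots,\Omega_N$ of $\mathbb S$, with $N$ bounded in terms of $\epsilon,M,s$, such that

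$$\iint f(u)f(v)\chi(u,v)\,d\mu\,d\mu\le\epsilon^2$$

for every real $f$ with $|f|\le1$ and mean zero on each cell. Discard null cells, and let $\mu_l$ be $\mu$ conditioned on $\Omega_l$.

Given a function $\Psi(g,h)$ with $|\Psi|\le1$, put $\psi_\pm(v)=\tau^{-1}\mathbb E[\Psi\,\mathbf 1\{\Delta_v=\pm1\}]$. Then $|\psi_\pm|\le1/2$. Suppose that $\Psi$ is real, and let $f$ be $\psi_\pm$ minus its cell averages. By Cauchy–Schwarz,

$$\int f^2d\mu=\int f\psi_\pm\,d\mu=\mathbb E\Bigl[\Psi\,\tau^{-1}\!\int f(v)\mathbf 1\{\Delta_v=\pm1\}\,d\mu(v)\Bigr]\le\Bigl(\iint f(u)f(v)\chi(u,v)\Bigr)^{1/2}\le\epsilon.$$

Treating real and imaginary parts separately, we get for every complex $\Psi$ with $|\Psi|\le1$

$$\sum_l\mu(\Omega_l)\operatorname{Var}_{\mu_l}(\psi_\pm)\le2\epsilon.\tag{5}$$

Condition on the index $l(i)$ of the cell containing each $u_i$. The points remain independent, with laws $\mu_{l(i)}$. W.h.p. the cell counts $m_l$ satisfy $\sum_l|m_l/m-\mu(\Omega_l)|\le\epsilon$, and we assume this. On $\Omega_l$, define

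$$f_S=\min\Bigl\{1,\ \frac{|\{i\in S:l(i)=l\}|}{m\,\mu(\Omega_l)}\Bigr\}.$$

There are at most $(m+1)^N$ such functions, and $\int f_S\,d\mu\ge|S|/m-\epsilon$. The sets $B_S=\{D_{f_S}\ge\delta\}$ are now deterministic.

*Step 2: concentration for all phases.* For $\omega\in\mathbb R^m$ let

$$Q_{S,\omega}=\mathbb E_{g,h}\Psi,\qquad \Psi=\mathbf 1_{B_S}(g^+)\,\mathbf 1_{B_S}(g^-)\prod_{i=1}^me^{\mathrm i\omega_i\Delta_{u_i}}.$$

This is a real function of the sample, being the right side of (3) for $\phi=\mathbf 1_{B_S}e^{\mathrm iH_\omega}$. Write $\bar Q_{S,\omega}$ for its mean. Changing one sample point changes $Q=Q_{S,\omega}$ by at most $4\tau$.

Fix a sample, and with it $\Psi$ and $\psi_\pm$. Let $\Psi_i$ be $\Psi$ without the factor $e^{\mathrm i\omega_i\Delta_{u_i}}$. Replacing $u_i$ by $v$ turns $Q$ into

$$\mathbb E\Psi_i+\mathbb E\bigl[\Psi_i(e^{\mathrm i\omega_i\Delta_v}-1)\bigr]=\mathbb E\Psi_i+\tau\sum_\pm(e^{\pm\mathrm i\omega_i}-1)\psi_\pm(v)+e_i(v).$$

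Since $\Psi_i=\Psi$ outside $W_{u_i}$, the error satisfies

$$|e_i(v)|\le4\,\mathbb P(W_{u_i}\cap W_v)\le4\tau\min\{1,\tau/\rho(u_i,v)\}.$$

Thus the variance of $Q$ in the coordinate $u_i$, with $l=l(i)$, obeys

$$\operatorname{Var}_iQ\le3\tau^2\Bigl(4\operatorname{Var}_{\mu_l}\psi_++4\operatorname{Var}_{\mu_l}\psi_-+16\min\{1,\tau\Lambda/\mu(\Omega_l)\}\Bigr).$$

By (5) and the bound on the cell counts, every sample satisfies

$$\sum_i\operatorname{Var}_iQ\le3\tau^2m\,(40\epsilon+16N\tau\Lambda)\le200\,\epsilon L^2/m.$$

We use Maurer's Bennett inequality [Mau12, Theorem 11] in the following form. If a function $Q$ of independent variables has coordinate oscillations at most $w$, and $\sum_i\operatorname{Var}_iQ\le V$ everywhere, then $\mathbb P(Q>\mathbb EQ+t)\le(eV/(wt))^{t/w}$. Here it gives

$$\mathbb P(Q_{S,\omega}>\bar Q_{S,\omega}+\beta)\le(50e\,\epsilon L/\beta)^{\beta m/(4L)}.$$

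Fix $\epsilon$ so that this is at most $(\beta/(30L))^m$.

Both $Q$ and $\bar Q$ are $2\pi$-periodic in each $\omega_i$. By (2), both are $L$-Lipschitz in $\omega$ for the maximum norm. Take a union bound over the $2^m$ sets $S$ and over a $\beta/L$-net of at most $(7L/\beta)^m$ phase vectors. W.h.p.,

$$Q_{S,\omega}\le\bar Q_{S,\omega}+3\beta\qquad\text{for all }S\text{ and }\omega.\tag{6}$$

*Step 3: the mean.* Fix $S$, and $b$ with $|b_i|\ge1$ on $S$. Let $t\sim\mathcal N(0,1)$. We claim that

$$\mathbb E_t\,\bar Q_{S,tb}\le10\beta.\tag{7}$$

Given $(g,h)$, let $p_i$ be the $\mu_{l(i)}$-measure of the crossed points. Comparing two independent copies of $u_i$ gives

$$|\mathbb E_{u_i}e^{\mathrm i\omega_i\Delta_{u_i}}|^2\le1-2p_i(1-p_i)(1-\cos\omega_i).$$

Therefore

$$\bar Q_{S,tb}\le\mathbb E_{g,h}\Bigl[\mathbf 1_{B_S}(g^+)\exp\Bigl(-\sum_{i\in S}p_i(1-p_i)(1-\cos tb_i)\Bigr)\Bigr].\tag{8}$$

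There are at most $N$ different $p_i$, each of mean at most $\tau$. So all are at most $1/2$, except with probability $2N\tau=o(1)$.

Next, $\mathbb E|D_f(g^+)-D_f^{\tau\beta}(g)|=o(1)$ uniformly in $|f|\le1$. Indeed, Lemma 2.4 lets us replace both functions by $D_f^r$ with a small fixed $r$. For fixed $r$, the indicators of $|\langle u,g^+\rangle|<r$ and $|\langle u,g\rangle|<r$ differ with probability $o(1)$.

So, outside an event of probability $o(1)$, the condition $g^+\in B_S$ implies that the slab $\{v:|\langle v,g\rangle|<\tau\beta\}$ has $f_S\,d\mu$-mass at least $\tau\beta\delta$. A point $v$ of this slab is crossed unless $|\langle v,h\rangle|<\beta$, which has probability at most $\beta$ given $g$. By Markov's inequality, at least half of the slab's mass is crossed, except with probability $2\beta$. In total, outside an event of probability $3\beta$, all $p_i\le1/2$, and $g^+\in B_S$ implies

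$$\sum_{i\in S}p_i\ge m\int f_S(v)\,\mathbf 1\{\Delta_v\ne0\}\,d\mu(v)\ge L\beta\delta/2.$$

Fix such a pair $(g,h)$. For $i\in S$, the variable $tb_i\bmod2\pi$ has density at most $(2\pi)^{-1/2}+(2\pi)^{-1}$. Hence $\mathbb P_t(1-\cos tb_i\le\beta^2)\le3\beta$. Except with probability $6\beta$ over $t$, the indices with $1-\cos tb_i>\beta^2$ carry at least half of $\sum_{i\in S}p_i$. The exponential in (8) is then at most $\exp(-L\beta^3\delta/8)\le\beta$. This proves (7).

*Step 4: conclusion.* Fix a sample satisfying (6), and let $P$ be the probability in the statement. With $g'$ an independent copy of $g$,

$$e^{-2}P^2\le\mathbb E\Bigl[\mathbf 1_{B_S}(g)\mathbf 1_{B_S}(g')\,e^{-(H_b(g)-H_b(g'))^2/2}\Bigr]=\mathbb E_t\bigl|\mathbb E_g\mathbf 1_{B_S}e^{\mathrm itH_b}\bigr|^2\le\mathbb E_tQ_{S,tb}\le13\beta,$$

by (3), (6) and (7). Since $13e^2<100$, we get $P\le\eta$. ∎

The next lemma transfers this to every activation. Its elementary proof is in Appendix B. Put $\lambda=m^{-11q}/3$. Under Assumption 2.2, a union bound shows that w.h.p. $\rho(u_i,u_j)\ge m^{-3}$ for all $i\ne j$.

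**Lemma 3.5 (Reduction to half-spaces).** *Suppose that $\rho(u_i,u_j)\ge m^{-3}$ for all $i\ne j$, and that $|a_i|\ge1$ on $S$. There are $y\in\mathbb R$ and $b$ with $\operatorname{supp}b\subseteq\operatorname{supp}a$ such that $|b_i|\ge3$ on $S$ and*

$$\mathbb P\bigl(|F_a(g)|\le\lambda,\ |H_b(g)-y|>1\bigr)\le m^{-2}.$$

*If $q\ge1$, then also $|b_i\pm b_j|\ge3$ for all $i\in S$ and $j\ne i$.*

To count relations we use the support-constraint argument of Calafiore and Campi [CC05]. Let $\mathcal K\subseteq\mathbb R^T$ be closed and convex, and fix a tolerance $t\ge0$. For $J\subseteq[n]$, let $a^J$ be the shortest vector of

$$\{a\in\mathcal K:\ |F_a(g_j)|\le t\text{ for all }j\in J\},$$

when this set is nonempty. It depends on the weights only through $(g_j)_{j\in J}$.

**Lemma 3.6 (Compression).** *If $a^I$ exists, then $a^I=a^J$ for some $J\subseteq I$ with $|J|\le\operatorname{rank}Z_T$.*

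*Proof.* Work in the range of $Z_T^\top$. Consider the image of $\{a\in\mathcal K:\|a\|<\|a^I\|\}$ and the slabs $\{|x_j|\le t\}$ for $j\in I$. These convex sets have no common point. By Helly's theorem, some subfamily of at most $\operatorname{rank}Z_T+1$ of them has none. It includes the first set, because all slabs contain $0$. Let $J$ index its slabs. ∎

Call a pair $\emptyset\ne S\subseteq T\subseteq[m]$ *dependent* if some $a$ supported in $T$ has $|a_i|\ge1$ on $S$ and $\|Z^\top a\|_\infty\le\lambda$. For such pairs we apply Lemma 3.6 with $t=\lambda$ to the sets

$$\mathcal K=\{a\in\mathbb R^T:\ \xi_ia_i\ge1\text{ for }i\in S\},\qquad \xi\in\{\pm1\}^S.$$

**Proposition 3.7 (Large supports).** *Let Assumption 2.2 hold, let $n=O(m)$, and fix $\delta,\epsilon\in(0,1)$. W.h.p., for every dependent pair there is $f:\mathbb S\to[0,1]$ with*

$$\int f\,d\mu\ge|S|/m-\epsilon,\qquad \operatorname{rank}Z_T\ge n\,\mathbb P(D_f\ge\delta)-\epsilon m.$$

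*Proof.* Fix a sample to which Lemmas 3.4 and 3.5 apply, with a small $\eta\le\epsilon$. There are at most $4^m2^n$ choices of $(S,T,\xi,J)$. For one of them, condition on $(g_j)_{j\in J}$ and suppose that $a^J$ exists. By the two lemmas, the set

$$E=\{g:\ |F_{a^J}(g)|\le\lambda,\ D_{f_S}(g)\ge\delta\}$$

has probability at most $2\eta$. The chance that at least $\epsilon m/2$ of the other weights lie in $E$ is at most $2^n(2\eta)^{\epsilon m/2}$. If $\eta$ is a small enough constant, w.h.p. this happens for no choice of $(S,T,\xi,J)$.

For a dependent pair, Lemma 3.6 provides $\xi$ and $J$ with $|J|\le\operatorname{rank}Z_T$ and $|F_{a^J}(g_j)|\le\lambda$ for every $j$. Hence

$$|\{j:D_{f_S}(g_j)\ge\delta\}|\le\operatorname{rank}Z_T+\epsilon m/2.$$

There are only $m^{O(1)}$ functions $f_S$. By Hoeffding's inequality, w.h.p. the left side is at least $n\,\mathbb P(D_{f_S}\ge\delta)-\epsilon m/2$ for all of them. ∎

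For small supports we adapt the isolated-crossing argument of [BRS26]. When $q\ge1$, we can allow a point to be crossed together with its nearest neighbor. This lowers the required dimension.

**Proposition 3.8 (Small supports).** *Let Assumption 2.2 hold with $s>2$, or with $s>3/2$ and $q\ge1$. Let $n\ge m$. There are $c_0,\gamma\in(0,1/2)$ such that w.h.p. no dependent pair has*

$$|T|\le c_0m\quad\text{and}\quad|S|/m\ge(|T|/m)^{1+\gamma}.$$

*Proof.* Let $j_0=1$ if $q=0$, and $j_0=2$ otherwise. Choose $\gamma$ so that $s'=s(1-2\gamma)>1+1/j_0$. For a small constant $c$ and $j\ge j_0$, the probability that $j$ other points lie within $\rho$-distance $c(j/m)^{1-2\gamma}$ of $u_i$ is at most

$$\binom mj\bigl(Mc^s(j/m)^{s'}\bigr)^j\le2^{-j}(j/m)^{(s'-1)j_0}.$$

The sum over $i$ and $j\ge j_0$ is $o(1)$. Let $\mathcal N_i$ consist of $i$ and the indices of its $j_0-1$ nearest neighbors. It follows that w.h.p., for a constant $C_1\ge1$ and all $i$ and $T$,

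$$\sum_{j\in T\setminus\mathcal N_i}\frac1{\rho(u_i,u_j)}\le C_1m\,(|T|/m)^{2\gamma}.$$

Fix such a sample, to which Lemma 3.5 also applies.

Take $S\subseteq T$ with sizes as in the statement, and write $\ell=|T|$. Let $a$ be supported in $T$ with $|a_i|\ge1$ on $S$, and take $b,y$ from Lemma 3.5. Set $\tau=(m/\ell)^{2\gamma}/(4C_1m)$. For $i\in S$, let $G_i$ be the event that $u_i$ is crossed and no point indexed by $T\setminus\mathcal N_i$ is crossed. By (2), $\mathbb P(G_i)\ge\tau/4$.

At most two of these events occur together. On each of them $|H_b(g^+)-H_b(g^-)|\ge3$, so one of the two values is outside $[y-1,y+1]$. Consequently,

$$\mathbb P(|F_a(g)|>\lambda)\ge|S|\tau/16-m^{-2}\ge c'(\ell/m)^{1-\gamma}.$$

We may discard all but $m$ columns. For a given $\ell$, there are at most $(3em/\ell)^{2\ell}$ choices of $(S,T,\xi,J)$ with $|J|\le\ell$. For each, $a^J$ satisfies the remaining constraints with probability at most $\exp(-\tfrac{c'}2\ell(m/\ell)^\gamma)$. If $c_0$ is small, the product of these two bounds is at most $\exp(-c'm^\gamma/4)$ for all $\ell\le c_0m$. Sum over $\ell$ and apply Lemma 3.6. ∎

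The manifold structure is used only in the next lemma.

**Lemma 3.9 (From crossing densities to closed sets).** *Let Assumption 2.3 hold with $k\ge2$. For all $\alpha,\epsilon>0$ there is $\delta>0$ such that every $f:\mathbb S\to[0,1]$ satisfies*

$$1-\int f\,d\mu+\alpha\,\mathbb P(D_f\ge\delta)\ge r_\mu(\alpha)-\epsilon.$$

*Proof.* We first show that

$$1-\int f\,d\mu+\alpha\,\mathbb P(D_f>0)\ge r_\mu(\alpha).\tag{9}$$

Let $\varphi$ be the density of $\mu$, and let $A_t=\{f\varphi\ge t\}$. Let $A^*$ be the set of points of $\mathcal M$ that are Lebesgue density points of $A_t$ for some rational $t>0$. Then $\mu(A^*)\ge\int f\,d\mu$.

Let $E=\{D_f=0\}$. The vectors orthogonal to both $u$ and $T_u\mathcal M$ for some $u\in\mathcal M$ form a null set, since they are a $C^1$ image of a manifold of dimension $d-1$. So almost every $g_0\in E$ is a density point of $E$ outside this null set. We claim that $g_0^\perp$ then misses $A^*$.

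Suppose instead that $u_0\perp g_0$ is a density point of $A_t$. On the product of the balls of radius $w$ about $u_0$ in $\mathcal M$ and about $g_0$ in $\mathbb R^d$, consider the measure

$$r^{-1}\,\mathbf 1\{|\langle u,g\rangle|<r\}\,du\,dg,\qquad r\le w/4.$$

For small $w$ it has the following properties, with constants independent of $r$ and $w$.

- Its mass is at least $cw^{k+d-1}$, because $u^\perp$ passes within $w/4$ of $g_0$ whenever $\|u-u_0\|\le w/(4\|g_0\|)$.
- Its $u$-marginal has density at most $Cw^{d-1}$.
- Its $g$-marginal has density at most $Cw^{k-1}$. Indeed, $g_0$ is not orthogonal to $T_{u_0}\mathcal M$, so in a chart some fixed partial derivative of $u\mapsto\langle u,g\rangle$ is bounded away from zero.

Deleting the pairs with $u\notin A_t$ or $g\notin E$ therefore removes mass $o(w^{k+d-1})$. For a small fixed $w$, the set $A_t\times E$ has mass bounded below as $r\to0$. This gives $\mathbb E[D_f\mathbf 1_E]>0$, a contradiction.

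Thus $\operatorname{hit}(A)\le\mathbb P(D_f>0)$ for every compact $A\subseteq A^*$. Inner regularity of $\mu$ gives (9).

If the lemma fails, there are counterexamples $f_l$ with $\delta_l\to0$. Pass to a weak-$*$ limit $f$ in $L^\infty(\mu)$. For each $u$, the integral $\int(f_l-f)(v)\rho(u,v)^{-1}d\mu(v)$ tends to zero and is bounded by $\Lambda$. By Lemma 2.4, $D_{f_l}\to D_f$ in $L^2$. Hence $\liminf\mathbb P(D_{f_l}\ge\delta_l)\ge\mathbb P(D_f>0)$, and $f$ contradicts (9). ∎

*Proof of Theorem 3.1.* For the upper bound, fix a closed set $A$. As $r\to0$, the probability of

$$E_r=\{g:\ |\langle u,g\rangle|>r\|g\|\text{ for all }u\in A\}$$

increases to $1-\operatorname{hit}(A)$. Split $A$ into finitely many pieces of diameter at most $r$. For $g\in E_r$, the function $u\mapsto\sigma(\langle u,g\rangle)$ agrees on each piece with a homogeneous polynomial of degree $q$. So the submatrix with $u_i\in A$ and $g_j\in E_r$ has rank bounded independently of $m$. Each other row or column adds at most one to the rank. The law of large numbers gives $\operatorname{rank}Z\le(r_\mu(\alpha)+o(1))m$ w.h.p.

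For the lower bound, fix $\epsilon$ and take $\delta$ from Lemma 3.9. Let $S$ be the union of the supports of the vectors in $\ker Z^\top$. If $S$ is empty, the rank is $m$. Otherwise a generic kernel vector, suitably scaled, shows that $(S,S)$ is dependent. Also $\operatorname{rank}Z=m-|S|+\operatorname{rank}Z_S$. By Proposition 3.7, w.h.p.

$$\frac{\operatorname{rank}Z}m\ge1-\int f\,d\mu+\frac nm\,\mathbb P(D_f\ge\delta)-2\epsilon\ge r_\mu(\alpha)-3\epsilon-o(1).\qquad∎$$

*Proof of Theorems 3.2 and 3.3.* Part 1 of Theorem 3.2 follows from Theorem 3.1, because $r_\mu(\alpha)<1$ for $\alpha<\alpha_\mu$.

For the other statements, discard columns so that $n$ is the least integer allowed. Then $m\le n=O(m)$. Take $c_0,\gamma$ from Proposition 3.8 and put $\epsilon=\varepsilon c_0/10$. There is $\delta>0$ with

$$\frac nm\,\mathbb P(D_f\ge\delta)\ge(1+\varepsilon)\int f\,d\mu-\epsilon\qquad\text{for all }0\le f\le1.$$

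For Theorem 3.2 this is Lemma 3.9 at $\alpha=\alpha_\mu$. For Theorem 3.3 it is (4). By Proposition 3.7, w.h.p. every dependent pair has $|T|\ge(1+\varepsilon)|S|-4\epsilon m$. This exceeds $(1+\varepsilon/2)|S|$ when $|S|>c_0m$. Define

$$\ell(j)=\begin{cases}\lfloor m\min\{c_0,(j/m)^{1/(1+\gamma)}\}\rfloor,&j\le c_0m,\\[2pt] \min\{m,\lfloor(1+\varepsilon/2)j\rfloor\},&j>c_0m.\end{cases}$$

Together with Proposition 3.8, we find that w.h.p. no dependent pair has $|S|=j$ and $|T|=\ell(j)$, for any $j$. Also, w.h.p. all entries of $Z$ have modulus at most $m$.

Let $a$ be a unit vector. Let $a_1^*\ge\dots\ge a_m^*$ be the moduli of its coordinates, and set $a^*_{m+1}=0$. If $a_j^*>0$, keep the $\ell(j)$ largest coordinates of $a$ and divide by $a_j^*$. The result does not witness a dependent pair, so

$$\lambda a_j^*\le\|Z^\top a\|_\infty+m^2a^*_{\ell(j)+1}.$$

The iteration $j\mapsto\ell(j)+1$ leads from $1$ to $m+1$ in $O(\log\log m)$ steps. Indeed, it divides $\log(m/j)$ by at least $1+\gamma$ until $j$ exceeds $c_0m$, and then needs $O(1)$ more steps. Hence

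$$m^{-1/2}\le a_1^*\le(2m^2/\lambda)^{O(\log\log m)}\,\|Z^\top a\|_\infty.\qquad∎$$

**Remark 3.10 (Other weight distributions).** Theorem 3.1 holds for independent weights from any fixed absolutely continuous law, with $\operatorname{hit}$ defined by that law. Proposition 3.7 only needs sets of small Gaussian measure to have small probability. Lemma 3.9 only uses null sets and convergence in probability. The upper bound is unchanged.

## 4 Stable Rank Lifting

We turn to high dimension. Fix $\zeta\in(0,1/2]$, and call unit vectors $u_1,\dots,u_m$ *incoherent* if $|\langle u_i,u_j\rangle|\le m^{-\zeta}$ for $i\ne j$. Constants in this section may depend on $\zeta$ and $\sigma$. We write $\|F\|_p$ for Gaussian $L^p$ norms.

**Theorem 4.1 (Stable rank lifting at the threshold).**

1. *Let $u_i=x_i/\|x_i\|$ with independent $x_i\sim\mathcal N(0,I_d)$, where $d\ge m^{3\zeta}$, and let $n=m$. There is $C$ such that for every $t\in(0,1)$,*
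$$\liminf_{m\to\infty}\ \mathbb P\bigl(t\le\sqrt m\,s_{\min}(Z)\le2t^{-2}\bigr)\ge1-Ct.$$
2. *For every $\varepsilon>0$ there is $c>0$ such that, for large $m$, every incoherent dataset and every $n\ge(1+\varepsilon)m$,*
$$\mathbb P\bigl(\lambda_{\min}(ZZ^\top)\ge cn\bigr)\ge1-e^{-cm}.$$

Call a vector *$\kappa$-spread* if at least $\kappa m$ of its coordinates have modulus at least $\kappa/\sqrt m$. The following estimates are proved in Appendix B.

**Lemma 4.2 (Small-ball estimates).** *The following hold uniformly over incoherent datasets.*

1. *There is $p>0$ such that $\|F_a\|_2\ge p\|a\|$ and $\mathbb P(|F_a(g)|\ge\|F_a\|_2/2)\ge p$ for all $a$.*
2. *For every $\kappa>0$ there is $C_\kappa$ with the following property. For each $t>0$ and all sufficiently large $m$, every $\kappa$-spread $a$ with $\|a\|\le1$ has $\mathbb P(|F_a(g)|\le t)\le C_\kappa t$.*

The first estimate forces approximate kernel vectors to be spread. We use the small-ball method [KM15], after removing the large eigenvalues of the population kernel.

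**Lemma 4.3 (Approximate kernel vectors).** *There are $\kappa,c>0$ such that, for incoherent data and $m/2\le n\le2m$, the following holds with probability at least $1-e^{-cm}$. If $a$ is a unit vector and $|F_a(g_j)|\ge\kappa$ for at most $\kappa m$ indices $j$, then $a$ is $\kappa$-spread and $\|F_a\|_2\le1/\kappa$.*

*Proof.* The population kernel $K$, defined by $a^\top Ka=\|F_a\|_2^2$, has trace $m\|\sigma\|_2^2$. For a small $c_1$, let $V$ be the span of its eigenvectors with eigenvalue above $\|\sigma\|_2^2/c_1$. Then $\dim V\le c_1m$. Let $\mathcal A$ consist of the sums of a vector in $V$ and a vector with at most $c_1m$ nonzero coordinates. Two statements hold with probability $1-e^{-cm}$.

*(i) For all $a'\in\mathcal A$, at least $pn/2$ indices have $|F_{a'}(g_j)|\ge\|F_{a'}\|_2/2$.* The set $\mathcal A$ is a union of at most $(e/c_1)^{c_1m}$ subspaces of dimension at most $2c_1m$. Each event in question is a union of two half-spaces in feature space. By Sauer's lemma, these events induce at most $\exp(O(c_1\log(1/c_1))m)$ patterns on $2n$ points. By the Vapnik–Chervonenkis inequality [VC71], the probability that some frequency deviates by more than $p/2$ is at most $4e^{-np^2/32}$ times this number. Take $c_1$ small and use Lemma 4.2.

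*(ii) For a constant $C_1$ and all $a''\perp V$, at most $pn/4$ indices have $|F_{a''}(g_j)|>C_1\|a''\|$.* By symmetrization and contraction [BLM13, Chapter 11],

$$\mathbb E\sup_{a''\perp V,\ \|a''\|=1}\frac1n\sum_j\min\Bigl\{1,\frac{|F_{a''}(g_j)|}{C_1}\Bigr\}\le\frac{\|\sigma\|_2}{C_1}\bigl(c_1^{-1/2}+2\sqrt{m/n}\bigr).$$

Choose $C_1$ so that this is at most $p/8$, and apply the bounded differences inequality.

Take $\kappa<\min\{c_1,p/8\}$. By (i) and (ii), a vector $a$ as in the statement has no decomposition $a=a'+a''$ with $a'\in\mathcal A$, $a''\perp V$ and

$$\|F_{a'}\|_2/2-C_1\|a''\|\ge\kappa.$$

If $a$ is not $\kappa$-spread, project its part with coordinates below $\kappa/\sqrt m$ onto $V^\perp$, and call the result $a''$. Then $\|a''\|\le\kappa$ and $\|F_{a'}\|_2\ge p/2$. If $\|F_a\|_2>1/\kappa$, let $a''$ be the projection of $a$ onto $V^\perp$. Then $\|F_{a'}\|_2\ge1/\kappa-\|\sigma\|_2c_1^{-1/2}$. For small $\kappa$, both cases give a forbidden decomposition. ∎

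*Proof of Theorem 4.1.* **Part 1, lower bound.** W.h.p. both $(u_i)$ and $(g_j/\|g_j\|)$ are incoherent, and all $\|x_i\|$ and $\|g_j\|$ lie in $[\sqrt d/2,2\sqrt d]$. The matrix $\widetilde Z_{ji}=\sigma(\langle g_j/\|g_j\|,x_i\rangle)$ has the law of $Z$. By homogeneity, $Z$ is $\widetilde Z^\top$ multiplied on both sides by diagonal matrices with entries in $[2^{-q},2^q]$. Apply Lemma 4.3 to $\widetilde Z$. With $\kappa'=4^{-q}\kappa$, w.h.p. every unit $w$ with $\|Zw\|\le1$ is $\kappa'$-spread.

Let $z_j$ be the columns of $Z$, and let $d_j$ be the distance from $z_j$ to the span of the others. Then $|w_j|d_j\le\|Zw\|$. So, on the preceding event, $s_{\min}(Z)\le t/\sqrt m$ forces $d_j\le t/\kappa'$ for at least $\kappa'm$ indices. By Markov's inequality and symmetry,

$$\mathbb P\bigl(s_{\min}(Z)\le t/\sqrt m\bigr)\le\mathbb P(d_1\le t/\kappa')/\kappa'+o(1).$$

Choose a unit vector $a$ orthogonal to $z_2,\dots,z_m$, independently of $g_1$. W.h.p. it is $\kappa$-spread, by Lemma 4.3, and $d_1\ge|F_a(g_1)|$. Lemma 4.2 bounds the right side by $Ct+o(1)$. In particular, $Z$ is invertible w.h.p.

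**Part 1, upper bound.** The rows $y_j$ of $Z^{-1}$ satisfy

$$s_{\min}(Z)^{-2}\ge\sum_{j\ge2}\langle y_j,y_1\rangle^2/\|y_1\|^2.$$

Let $\Pi$ project onto the plane orthogonal to $z_3,\dots,z_m$. This plane contains $y_1$ and $y_2$. We have $y_1\perp\Pi z_2$, $y_2\perp\Pi z_1$, and $\|y_2\|\ge1/\|\Pi z_2\|$. With $a=\Pi z_1/\|\Pi z_1\|$, it follows that

$$|\langle y_2,y_1\rangle|/\|y_1\|\ge|F_a(g_2)|/\|\Pi z_2\|^2.$$

By Lemma 4.3, w.h.p. every unit vector $v$ of the plane is $\kappa$-spread and has $\|F_v\|_2\le1/\kappa$. Then $\mathbb E_{g_2}\|\Pi z_2\|^2\le2/\kappa^2$. By Lemma 4.2 and Markov's inequality, the last ratio is at least $t^2$ with probability $1-Ct-o(1)$. The same holds for every $j\ge2$. So with probability $1-2Ct-o(1)$, at least $(m-1)/2$ terms of the sum are at least $t^4$. This gives $\sqrt m\,s_{\min}(Z)\le2t^{-2}$.

**Part 2.** Assume $\varepsilon\le1/2$, and first let $n=\lceil(1+\varepsilon)m\rceil$. Take $t<\min\{\kappa,\varepsilon/2\}$. Suppose that a unit vector $a$ has $\|Z^\top a\|^2\le t^3m$. Then $|F_a(g_j)|\le t$ on a set $I$ of at least $n-tm$ indices. On the event of Lemma 4.3, $a$ lies in one of the at most $3^m$ sets

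$$\mathcal K=\{v:\ \xi_iv_i\ge\kappa/\sqrt m\text{ for }i\in S\},\qquad|S|\ge\kappa m.$$

Lemma 3.6 gives $J$ with $|J|\le m$ and $\|a^J\|\le1$, such that $|F_{a^J}(g_j)|\le t$ for the at least $\varepsilon m/2$ indices in $I\setminus J$. By Lemma 4.2, the probability that this holds for some $(\mathcal K,I,J)$ is at most

$$3^m4^n(C_\kappa t)^{\varepsilon m/2}\le e^{-m}$$

if $t$ is a small enough constant. Hence $\lambda_{\min}(ZZ^\top)\ge t^3m$ outside an exponentially unlikely event.

For larger $n$, split the columns into blocks of the above size. By Markov's inequality, at least half of the blocks succeed, with exponentially small failure probability. Adding their Gram matrices gives $\lambda_{\min}(ZZ^\top)\ge t^3n/8$. ∎

## References

- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BLS11] C. Bordenave, M. Lelarge, J. Salez. The rank of diluted random graphs. *Ann. Probab.* 39, 2011.
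- [BRS26] L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- [CC05] G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 2005.
- [Coo18] N. Cook. Lower bounds for the smallest singular value of structured random matrices. *Ann. Probab.* 46, 2018.
- [CV10] K. Costello, V. Vu. On the rank of random sparse matrices. *Combin. Probab. Comput.* 19, 2010.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- [DBC+26] A. Drago, M. S. Bucarelli, F. Caso, M. Michetti, F. Siciliano, F. Silvestri, L. Becchetti. Rank lifting and random non-linear maps. *AISTATS*, 2026.
- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
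- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- [FMPW26] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
- [Hal77] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
- [HLM24] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
- [HZS06] G.-B. Huang, Q.-Y. Zhu, C.-K. Siew. Extreme learning machine: theory and applications. *Neurocomputing* 70, 2006.
- [Kau68] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.
- [KM15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- [KMM24] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*, 2024.
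- [KMTM24] K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. *TMLR*, 2024.
- [Kom67] J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2, 1967.
- [Lov12] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- [Mau12] A. Maurer. Thermodynamics and concentration. *Bernoulli* 18, 2012.
- [MM22] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.* 75, 2022.
- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
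- [RV08a] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- [RV08b] M. Rudelson, R. Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math.* 346, 2008.
- [Son26] Z. Song. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. arXiv:2608.03368, 2026.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- [Xie26] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

# Appendix

## A Omitted Content from Sections 1 and 2

### A.1 Rotation-Invariant Data

**Proposition A.1.** *Let $x\in\mathbb R^k$, $k\ge2$, have a rotation-invariant density, and let $\mu$ be the law of $(x,1)/\|(x,1)\|$. With independent $w\sim\mathcal N(0,I_k)$ and $w_0\sim\mathcal N(0,1)$,*

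$$\alpha_\mu=\sup_{t>0}\frac{\mathbb P(\|x\|\le t)}{\mathbb P(|w_0|\le t\|w\|)}.$$

*Proof.* Call the right side $\alpha$. A neuron's hyperplane in $\mathbb R^k$ is at distance $|w_0|/\|w\|$ from the origin. Testing on balls gives $\alpha_\mu\ge\alpha$.

Conversely, let $R$ have distribution function $\min\{1,\alpha\,\mathbb P(|w_0|\le t\|w\|)\}$. We can couple $R\le\|x\|$, independently of the direction of $x$. Choose a uniformly random hyperplane through $x$ at distance $R$ from the origin. Its law is rotation invariant, and so is at most $\alpha$ times the law of a neuron's hyperplane. It meets every set containing $x$. Hence $\mu(A)\le\alpha\operatorname{hit}(A)$ for every closed $A$. ∎

For $k=2$ the denominator is $t/\sqrt{1+t^2}$. The unit disc gives $\alpha_\mu=\sqrt2$. The standard Gaussian gives $\alpha_\mu=\sup_t(1-e^{-t^2/2})\sqrt{1+t^{-2}}\approx1.04$. In both cases $\mu$ has a bounded density on the sphere.

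### A.2 Necessity of the Dimension Conditions

**Proposition A.2.** *Let Assumption 2.3 hold with $k=1$, or with $k=2$ and $q=0$. If $n=O(m)$, then $\liminf\mathbb P(\operatorname{rank}Z<m)>0$.*

*Proof.* Let $r=\binom{d+q-1}q+1$. Partition the support into $O(m^k)$ pieces of diameter at most $1/m$. With probability bounded below, some piece contains $r$ sample points. For $k=2$ and $r=2$, this is the birthday problem. For $k=1$, every piece has mass $O(1/m)$, so $\Omega(m)$ pieces have mass $\Omega(1/m)$, and the claim follows by Poissonization.

A neuron takes both signs on these $r$ points with probability at most $r/m$. So with probability at least $(1-r/m)^n$, no neuron does. Every column then agrees on these points with a homogeneous polynomial of degree $q$, and the $r$ rows are dependent. ∎

### A.3 Proof of Lemma 2.4

For $r'\le r$ we have

$$\mathbb E[D_f^rD_f^{r'}]=\iint f(u)f(v)\,\pi_{r,r'}(u,v)\,d\mu\,d\mu.$$

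Here $\pi_{r,r'}$ is the average over $[-r,r]\times[-r',r']$ of the density of $(\langle u,g\rangle,\langle v,g\rangle)$. Writing $\rho=\rho(u,v)$,

$$\frac{e^{-2r^2/\rho^2}}{2\pi\rho}\le\pi_{r,r'}\le\frac1{2\pi\rho}.$$

So for $|f|\le1$,

$$\mathbb E(D_f^r-D_f^{r'})^2\le\iint\rho^{-1}\bigl(1-e^{-2r^2/\rho^2}\bigr)\,d\mu\,d\mu.$$

By (1), this tends to zero at a rate depending only on $M$ and $s$. Both moment formulas follow by letting $r\to0$. ∎

## B Omitted Content from Sections 3 and 4

### B.1 Proof of Lemma 3.5

For $q=0$, take $b=3a$ and $y=-c_\sigma\sum_ib_i$. Then $H_b-y=3F_a$ almost surely.

Let $q\ge1$. Factoring over $\mathbb C$ shows that a polynomial $P$ of degree $q$ with leading coefficient $A$ satisfies

$$\operatorname{Leb}\{t:|P(t)|\le z\}\le2q\,(z/|A|)^{1/q}.\tag{10}$$

For $i\in S$, $j\ne i$ and $\xi\in\{0,\pm1\}$, consider the polynomial

$$e\mapsto a_i\langle u_i,e\rangle^q+\xi a_j\langle u_j,e\rangle^q.$$

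Along the unit direction in $\operatorname{span}(u_i,u_j)$ orthogonal to $u_j$, its leading coefficient has modulus at least $m^{-3q}$. Let $e$ be standard Gaussian in the span of the data. By (10), the polynomial has modulus below $m^{-6q}$ with probability at most $2qm^{-3}$. Also $\mathbb P(\|e\|>m)\le1/m$. A union bound and normalization give a unit vector $e$ at which all these polynomials have modulus at least $m^{-7q}$.

Put $b_i=3m^{7q}a_i\langle u_i,e\rangle^q$ and $y=-c_\sigma\sum_ib_i$. The required bounds on $b$ hold. Almost every line parallel to $e$ is cut by the data hyperplanes into at most $m+1$ intervals. On each interval, $F_a$ is a polynomial of degree at most $q$ whose coefficient of degree $q$ is $(H_b-y)/(3m^{7q})$. If $|H_b-y|>1$ there, (10) shows that $|F_a|\le\lambda$ on a subset of length at most $2qm^{-4}$. The probability in the lemma is therefore at most $2q(m+1)m^{-4}\le m^{-2}$. ∎

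### B.2 Proof of Lemma 4.2

Expand $\sigma=\sum_l\hat\sigma_lP_l$ in the orthonormal Hermite polynomials. Let $G=(\langle u_i,u_j\rangle)_{i,j}$ and $Y_{l,a}=\sum_ia_iP_l(\langle u_i,g\rangle)$. Different degrees are orthogonal, and $\mathbb E[Y_{l,a}Y_{l,a'}]=a^\top G^{\circ l}a'$, where $G^{\circ l}$ is the entrywise power. Incoherence gives

$$\|G^{\circ l}-I\|\le1/m\qquad\text{for }l\ge2/\zeta.\tag{11}$$

Since $\sigma$ is not a polynomial, we can fix $l_0\ge4/\zeta$ with $\hat\sigma_{l_0}\ne0$.

**Part 1.** By (11), $\|F_a\|_2\ge|\hat\sigma_{l_0}|\,\|a\|/2$. By the Paley–Zygmund inequality, it remains to prove $\|F_a\|_4\le C\|F_a\|_2$. Hypercontractivity handles the degrees up to $l_0$.

Let $\tilde\sigma=\sum_{l>l_0}\hat\sigma_lP_l$, which has finite moments of all orders. Expand the fourth moment of $\sum_ia_i\tilde\sigma(\langle u_i,g\rangle)$. The quadruples in which every index repeats contribute $O(\|a\|^4)$. If an index $i$ occurs once, the projection of $u_i$ on the span of the other vectors in the quadruple has length at most $2m^{-\zeta}$. Given the other preactivations, the conditional mean of $\tilde\sigma(\langle u_i,g\rangle)$ then has $L^2$ norm at most $(2m^{-\zeta})^{l_0}\|\sigma\|_2=O(m^{-4})$. By Cauchy–Schwarz, these quadruples contribute $O(m^{-4}\|a\|_1^4)=O(\|a\|^4)$.

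**Part 2.** Choose $L\ge l_0$ with $\sum_{l>L}\hat\sigma_l^2\le t^3$, and let $F=\sum_{l\le L}\hat\sigma_lY_{l,a}$. By (11) and Chebyshev's inequality,

$$\mathbb P(|F_a|\le t)\le\mathbb P(|F|\le2t)+2t.$$

The Carbery–Wright inequality [CW01] gives $\mathbb P(|F|\le x\|F\|_2)\le CLx^{1/L}$. This finishes the proof if $\|F\|_2\ge m^{\zeta/4}$, so assume the opposite.

Obtain $a'$ from $a$ by zeroing the coordinates of modulus above $m^{-1/4}$. There are at most $\sqrt m$ of them, so $\|a'\|^2\ge\kappa^3/2$. Put $Y=Y_{l_0,a'}$ and $\Gamma=\langle\nabla F,\nabla Y\rangle/l_0$. For Lipschitz $\phi$, Gaussian integration by parts gives $\mathbb E[\phi(F)Y]=\mathbb E[\phi'(F)\Gamma]$. Taking $\phi$ to be the identity, and then the truncation to $[-2t,2t]$, we obtain

$$\mathbb E\Gamma=\hat\sigma_{l_0}\bigl(\|a'\|^2+O(1/m)\bigr),\qquad|\mathbb E\Gamma|\cdot\mathbb P(|F|\le2t)\le2t\|Y\|_2+\sqrt{\operatorname{Var}\Gamma}.$$

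Since $\|Y\|_2\le2$, it suffices to show that $\operatorname{Var}\Gamma=o(1)$.

Let $T_l=\hat\sigma_l\sum_ia_iu_i^{\otimes l}$ and $T'=\sum_ia_i'u_i^{\otimes l_0}$. Write $T_l\otimes_rT'$ for their contraction in $r$ indices. The product formula for Wiener chaos [NP12, Theorem 2.7.10] gives, in Euclidean tensor norms,

$$\operatorname{Var}\Gamma\le C_L\sum_{l\le L}\ \sum_{\substack{1\le r\le\min(l,l_0)\\(l,r)\ne(l_0,l_0)}}\|T_l\otimes_rT'\|^2.$$

*Terms with $r<l_0$.* Let $U_j$ be the matrix with rows $u_i^{\otimes j}$. Viewed as a matrix, $T'$ equals $U_r^\top\operatorname{diag}(a')U_{l_0-r}$. One of $r$ and $l_0-r$ is at least $2/\zeta$, and the corresponding factor has operator norm at most $\sqrt2$ by (11). For any $j\ge1$, separating the diagonal gives

$$\|\operatorname{diag}(a')U_j\|^2=\|\operatorname{diag}(a')\,G^{\circ j}\operatorname{diag}(a')\|\le m^{-1/2}+m^{-\zeta}.$$

So $T'$ has operator norm at most $2m^{-\zeta/2}$. Since $\|T_l\|\le\|F\|_2\le m^{\zeta/4}$, the contraction has norm at most $2m^{-\zeta/4}$.

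*Terms with $r=l_0<l$.* The contraction is $\hat\sigma_l\sum_ia_iv_iu_i^{\otimes(l-l_0)}$, where $v=G^{\circ l_0}a'$. By (11), $\|v\|\le2$ and $\|v\|_\infty\le2m^{-1/4}$. Its squared norm is at most

$$\hat\sigma_l^2\Bigl(\sum_ia_i^2v_i^2+m^{-\zeta}\bigl(\textstyle\sum_i|a_iv_i|\bigr)^2\Bigr)\le8\hat\sigma_l^2m^{-\zeta}.$$

Hence $\operatorname{Var}\Gamma=o(1)$, uniformly in $a$ and in the dataset. ∎
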